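# Bayesian neural network unit posteriors and their three tail regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Weibull-tail weight priors, the output of a finite ReLU network has a tail parameter $\beta$ that decreases with depth. We ask what $n$ observations do to this parameter. For a fixed network with a few spare units, we give matching upper and lower bounds on the posterior probability of an error $t$ at a test point. The prior parameter survives in the far tail. Before that, the probability is $\exp\{-\Theta((nt^{k+2})^{\beta/(\beta+k)})\}$, where $k=1$ with one hidden layer and $k$ is the input dimension with more. Closer to the center, for deep networks and a constant regression function, it is $1/(nt)$ up to logarithms. In that case the posterior kurtosis diverges with $n$ in every dimension above one.

## 1. Introduction

A Bayesian neural network reports its uncertainty through the posterior law of its output. High credibility levels and high moments depend on the tails of this law.

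Before any observation, the tails are well understood. Vladimirova et al. (2019) gave sub-Weibull upper bounds, and Zavatone-Veth and Pehlevan (2021) and Noci et al. (2021) computed exact laws for Gaussian weights. Vladimirova, Arbel and Girard (2021) call a variable *generalized Weibull-tail*, $\mathrm{GWT}_{\mathbb R}(\beta)$, if each of its tails eventually lies between two functions $e^{-t^\beta l(t)}$ with $l$ slowly varying. For independent symmetric $\mathrm{GWT}_{\mathbb R}(\beta_\ell)$ weights in layer $\ell$, they show that the pre-activations of that layer are $\mathrm{GWT}_{\mathbb R}(\beta^{(\ell)})$, where
$$\frac1{\beta^{(\ell)}}=\frac1{\beta_1}+\dots+\frac1{\beta_\ell}.\tag{1}$$

What remains of (1) after $n$ observations? Two guesses are natural. A Gaussian likelihood is bounded, so it might leave the tail parameter unchanged. A fixed network is a parametric model, so an error $t$ might have posterior probability about $e^{-cnt^2}$. For the output unit, the first guess holds only very far in the tail. The second fails as soon as the network has a few more units than the truth needs.

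**Contributions.**

- We reduce posterior tails to a deterministic cost (Section 2). For deep networks we evaluate this cost, up to constants, for every design, test point and level (Theorem 3.1).
- For random designs we find a new tail parameter, lying between those of the prior and the likelihood. We also find a large deviation speed below $n$ that separates shallow from deep networks (Theorem 3.2).
- For a constant truth we find a power law of index one and determine every posterior moment up to logarithms (Theorem 3.3 and Corollary 3.1).

Sections 4 and 5 discuss earlier work and the cases left open.

## 2. Posteriors under Weibull-tail priors

Fix $L\ge2$ and widths $H_0=d,H_1,\dots,H_{L-1},H_L=1$. For an input $z=h^{(0)}$, set
$$g^{(\ell)}=W^{(\ell)}h^{(\ell-1)}+b^{(\ell)},\qquad h^{(\ell)}=(g^{(\ell)})_+,\qquad f_\theta=g^{(L)}.$$
Here $\theta\in\mathbb R^D$ collects the blocks $\theta^{(\ell)}=(W^{(\ell)},b^{(\ell)})$. Under the prior $\pi$ the coordinates are independent, and each coordinate of $\theta^{(\ell)}$ has a density $p$ with
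$$c\,e^{-C|w|^{\beta_\ell}}\le p(w)\le C\,e^{-c|w|^{\beta_\ell}}.\tag{2}$$
This is stronger than $\mathrm{GWT}_{\mathbb R}(\beta_\ell)$ but needs no symmetry. It covers Gaussian, Laplace and generalized Gaussian priors. Write $\beta=\beta^{(L)}$, so that $\beta=2/L$ for Gaussian priors.

We observe $Y_i=f_0(X_i)+\xi_i$ for $1\le i\le n$, with $n\ge2$, $X_i\in\Omega=[0,1]^d$ and $f_0=f_{\theta_0}$. The $\xi_i$ are iid $\mathcal N(0,\sigma^2)$ and independent of the design. For a fixed $\lambda>0$, let
$$\Pi_n(d\theta)\propto\exp\Big\{-\lambda\sum_i(Y_i-f_\theta(X_i))^2\Big\}\,\pi(d\theta).$$
The usual posterior has $\lambda=1/(2\sigma^2)$, and other values give tempered posteriors. The error is $u=u_\theta=f_\theta-f_0$.

Positive constants $c,C$ may change from line to line. They depend on the fixed model, but never on $n$, $t$, $\theta$ or the design points.

**Definition 2.1 (Spare units condition).** Let $1\le k\le d$. For $L\ge3$, condition $\mathrm{SU}(k)$ holds if $f_0$ is computed by a network with hidden widths
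$$H_1-(k+1),\ H_2-1,\ \dots,\ H_{L-1}-1.$$
For $L=2$, only $\mathrm{SU}(1)$ is defined, and it requires that width $H_1-3$ suffice.

**Remark 2.1.** Width zero is allowed and gives the constant functions. Thus a constant $f_0$ satisfies $\mathrm{SU}(k)$ whenever $L\ge3$ and $H_1\ge k+1$.

Define the prior cost, the data cost and the total cost by
$$E(\theta)=\sum_\ell\|\theta^{(\ell)}\|_\infty^{\beta_\ell},\qquad S(\theta)=\sum_iu_\theta(X_i)^2,\qquad I=E+S.$$

**Lemma 2.1 (Cost and posterior mass).** For any design, the following hold with probability at least $1-1/n$.

(i) $\Pi_n(I\ge s)\le n^Ce^{-cs}$ for every $s$.

(ii) For every $\theta$, the networks whose pre-activations are all within $1/n$ of those of $\theta$ on $\Omega$ have posterior mass at least $n^{-C}e^{-CI(\theta)}$.

**Lemma 2.2 (Cost of a spike).** Assume $\mathrm{SU}(k)$. For $x\in\Omega$, $t>0$, $0<r\le1$ and either sign, there is a $\theta$ with
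$$u_\theta(z)=\pm\frac tr\Big(r-\sum_{j\le k}|z_j-x_j|\Big)_+,\qquad E(\theta)\le C\big(1+(t/r)^\beta\big).$$

A narrow spike meets few observations but needs a steep slope, and (1) gives the prior cost of that slope. The next section balances the two costs. Proofs are in the appendices.

## 3. Bayesian neural networks induced posteriors

Every statement below holds for both choices of sign. We start with the hidden units, whose tails are unchanged up to constants in the exponent and polynomial factors.

**Proposition 3.1 (Hidden units).** Assume $\mathrm{SU}(1)$. For any design, with probability at least $1-1/n$, for all $\ell<L$, $j\le H_\ell$, $x\in\Omega$ and $t>0$,
$$c\,t^{\beta^{(\ell)}}-C\log n\le-\log\Pi_n\big(\pm g_j^{(\ell)}(x)\ge t\big)\le C\,t^{\beta^{(\ell)}}+C\log n.$$

The output behaves differently. Put
$$T_x(t)=-\log\Pi_n(\pm u(x)\ge t),\qquad N_x(r)=\#\{i:\|X_i-x\|_2<r\}.$$

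**Theorem 3.1 (Any design).** Assume $\mathrm{SU}(d)$ and let
$$R_x(t)=\inf_{0<r\le1}\big\{(t/r)^\beta+t^2N_x(r)\big\}.$$
With probability at least $1-1/n$, for all $x\in\Omega$ and $t>0$,
$$cR_x(t)-C\log n\le T_x(t)\le CR_x(t)+C\log n.$$
Moreover, for every fixed data set, the posterior law of $f_\theta(x)$ is $\mathrm{GWT}_{\mathbb R}(\max\{2,\beta\})$ at the design points and $\mathrm{GWT}_{\mathbb R}(\beta)$ at all other points of $\Omega$.

For the rest of the section, the $X_i$ are iid with a density on $\Omega$ bounded away from zero and infinity. The point $x$ is a fixed interior point, on which constants may depend.

**Theorem 3.2 (Interpolated tail parameter).** Let $\beta\le2$, and consider one of the following cases.

- (a) *Shallow:* $L=2$ and $\mathrm{SU}(1)$ holds. Set $k=1$.
- (b) *Deep:* $L\ge3$ and $\mathrm{SU}(d)$ holds. Set $k=d$.
- (c) *Deep and narrow:* $L\ge3$, all hidden widths equal $H$ with $2\le H\le d$, and $f_0$ is constant. Set $k=H-1$.

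Let $\Phi_n(t)=(nt^{k+2})^{\beta/(\beta+k)}$. With probability at least $1-2/n$, for all $t>0$,
$$c\,\Phi_n(t)-C(1+t^2)\log n\le T_x(t)\le C\,\Phi_n(t)+C(1+t^2)\log n.$$

Fix $a>0$ with $ak(2-\beta)<\beta$. For large $n$, the theorem gives $T_x(t)\asymp\Phi_n(t)$ on the whole range
$$C\big((\log n)^{1+k/\beta}/n\big)^{1/(k+2)}\le t\le n^a.$$
On this range the posterior has the tail parameter $\beta_*$ defined by
$$\frac1{\beta_*}=\frac2{k+2}\cdot\frac12+\frac k{k+2}\Big(\frac1{\beta_1}+\dots+\frac1{\beta_L}\Big).\tag{3}$$
This is the posterior counterpart of (1). It is a weighted harmonic mean of the likelihood parameter $2$ and the prior parameter $\beta$.

A fixed error has posterior probability $\exp\{-\Theta(n^{\beta/(\beta+k)})\}$. With Gaussian priors, the speed is $\sqrt n$ in case (a), whatever the dimension and however large the fixed width. In case (b) it is $n^{2/(dL+2)}$.

For smaller $t$, the $\log n$ term hides the answer. We resolve this range for a constant truth. Write $A\lessapprox B$ if $A\le(\log n)^CB$ for large $n$, and $A\approx B$ if both $A\lessapprox B$ and $B\lessapprox A$.

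**Theorem 3.3 (Power law).** Let $L\ge3$, $H_1\ge d+1$ and $\lambda=1/(2\sigma^2)$, and let $f_0$ be constant. There is a constant $K$ such that, with probability tending to one,
$$\Pi_n(\pm u(x)\ge t)\approx\frac1{nt}\qquad\text{uniformly for }\ \frac{(\log n)^K}{\sqrt n}\le t\le n^{-1/(d+2)}.$$

The index of this power law does not depend on the depth, the dimension or the prior.

**Corollary 3.1 (Moments).** In the setting of Theorem 3.3, for each $q>0$, with probability tending to one,
$$\int|u(x)|^q\,d\Pi_n\approx n^{-q/2}+n^{-(q+d+1)/(d+2)}.$$

Up to logarithms, the parametric rate therefore holds exactly for $q\le2+2/d$. For $d\ge2$, comparing $q=2$ with $q=4$ shows that the posterior kurtosis of $f_\theta(x)$ is at least $n^{(d-1)/(d+2)}(\log n)^{-C}$.

Table 1 collects the three regimes.

| Range of $t$ | $\Pi_n(u(x)\ge t)$ |
|---|---|
| from about $n^{-1/2}$ to $n^{-1/(d+2)}$ | $\approx1/(nt)$ |
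| from about $n^{-1/(d+2)}$ to about $n^{1/(d(L-1))}$ | $\exp\{-\Theta((nt^{d+2})^{2/(dL+2)})\}$ |
| $t\to\infty$ with the data fixed | $\exp\{-\Theta((t/\delta)^{2/L})\}$ |

*Table 1: Gaussian priors in the setting of Theorem 3.3. Here $\delta$ is the distance from $x$ to the design, capped at one.*

## 4. Comparison with other descriptions

### 4.1 Exact laws and wide limits

The descriptions recalled in the introduction concern priors. Hanin and Zlokapa (2023) computed exact noiseless posteriors for deep *linear* networks with Gaussian weights. There, uncertainty persists in the directions orthogonal to the data, and spikes cannot form.

Papagiannouli, Trevisan and Zito (2026) prove posterior large deviation principles for nonlinear networks. Their data set is fixed, while the width and the inverse temperature grow. Their rate is a prior cost plus a loss, as in Lemma 2.1. To our knowledge, two-sided pointwise posterior tails were not previously available for finite ReLU networks.

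### 4.2 Large-sample theory

Classical posterior large deviations have speed $n$ (Ganesh and O'Connell, 1999). Singular learning theory handles overparameterized networks, usually on compact parameter sets (Watanabe, 2009; Wang and Yang, 2026). Compactness bounds the slopes and so excludes the steep spikes behind Theorem 3.2.

Contraction results for neural network priors, such as Castillo and Egels (2024) and Nguyen, Westerhout and Arbel (2026), concern integrated losses. Hoffmann, Rousseau and Schmidt-Hieber (2015) showed that posterior mass must decay slowly when the loss is poorly controlled by the testing distance. Theorem 3.2 exhibits such an effect in a fixed finite-dimensional model and gives its exact order. Its threshold $n^{-1/(k+2)}$ is the pointwise minimax rate for Lipschitz functions of $k$ variables (Stone, 1980).

### 4.3 Spikes in approximation theory

The closest construction is that of Berner, Grohs and Voigtlaender (2023). They bound the worst-case sample complexity of uniform recovery by hiding ReLU bumps between samples, and they match this with Lipschitz estimates. We borrow that pairing. In the range of (3), however, the optimal spike covers many observations. Ding et al. (2026) prove a related lower bound for least-squares estimators.

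Ongie et al. (2020) use the pyramid of Lemma 2.2 to separate depths. Annihilating ridge functions by differences, as in case (a), is classical (Pinkus, 2015). The maximum principle used in case (c) follows the argument of Johnson (2019); see also Hanin and Sellke (2017).

## 5. Future applications

**Cold posteriors and priors.** Theorems 3.1 and 3.2 hold for every fixed $\lambda$, so cooling the posterior (Wenzel et al., 2020) changes none of their exponents. Heavier-tailed priors (Fortuin et al., 2022) do change them, through (3).

**Approximate inference.** By Corollary 3.1, no Gaussian law matches the orders of both the second and the fourth posterior moments when $d\ge2$. The spikes responsible have polynomially small mass. It would be useful to know whether samplers find them.

**Open cases.** We do not identify leading constants. Theorem 3.3 and case (c) of Theorem 3.2 are proved only for constant $f_0$. For the other truths in cases (a) and (b), Theorem 3.2 still gives $\Pi_n(u(x)\ge n^{-1/(k+2)})\ge n^{-C}$. Sufficiently high moments are therefore not of parametric order, but we do not know the critical $q$.

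## 6. Conclusion

The tail parameter of a network prior continues to act after training. It governs the far posterior tail away from the data, and it sets the speed at which the posterior rules out a pointwise error. Together with the dimension in which the network can localize, it determines the new tail parameter (3).

## Appendix A. Piecewise affine functions

Let $M$ be the number of hidden units.

**Lemma A.1 (Size and slope).** We have
$$\sup_\Omega|g_j^{(\ell)}|+\mathrm{Lip}(g_j^{(\ell)})\le C(1+E)^{1/\beta^{(\ell)}}.$$
In particular, $\Lambda_\theta=C(1+E(\theta))^{1/\beta}$ bounds both $\sup_\Omega|u_\theta|$ and $\mathrm{Lip}(u_\theta)$. Changing each parameter by at most $\eta\le1$ changes every pre-activation on $\Omega$ by at most $C\eta\Lambda_\theta$.

*Proof.* Let $P_\ell=\prod_{m\le\ell}(1+\|\theta^{(m)}\|_\infty)$. By induction on $\ell$, sizes and slopes in layer $\ell$ are at most $CP_\ell$, and changes are at most $C\eta P_\ell$. Now use $1+\|\theta^{(m)}\|_\infty\le2(1+E)^{1/\beta_m}$. ∎

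Let $\mathcal P$ be the class of intersections of at most $2M+2d$ open or closed half-spaces. By Sauer's lemma, it cuts at most $n^C$ subsets out of any $2n$ points. The activation patterns of $\theta$ and $\theta_0$ partition $\mathbb R^d$ into at most $4^M$ members of $\mathcal P$, and $u_\theta$ is affine on each.

**Lemma A.2 (Counts).** For the random design, with probability at least $1-1/n$,
$$cn\,\mathrm{vol}(A\cap\Omega)-C\log n\le\#\{i:X_i\in A\}\le Cn\,\mathrm{vol}(A\cap\Omega)+C\log n$$
for all $A\in\mathcal P$ and all sets $A=\{|u_\theta|\ge s\}$ with $s>0$.

*Proof.* We use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Let $P$ be the design law and $P_n$ the empirical law. Suppose a class cuts at most $\mathcal S$ subsets out of any $2n$ points, and set $\Delta=2\sqrt{\log(4\mathcal S/\eta)/n}$. Then each of
$$P(A)-P_n(A)\le\Delta\sqrt{P(A)},\qquad P_n(A)-P(A)\le\Delta\sqrt{P_n(A)}$$
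holds over the whole class with probability at least $1-\eta$.

Take $\eta=1/(2n)$ and use $\Delta\sqrt v\le(v+\Delta^2)/2$. This proves the claim on $\mathcal P$. Each set $\{|u_\theta|\ge s\}$ is a disjoint union of at most $2\cdot4^M$ members of $\mathcal P$. ∎

**Lemma A.3 (Limits of localization).** In each case of Theorem 3.2, $|u_\theta(x)|\ge t>0$ implies
$$\mathrm{vol}\{z\in\Omega:|u_\theta(z)|\ge ct\}\ge c\,(t/\Lambda_\theta)^k.$$

*Proof.* Write $\Lambda=\Lambda_\theta\ge t$. Choose $\rho\le1$ so that the closed ball of radius $(2H_1+1)\rho$ about $x$ lies in $\Omega$. Put $r=\rho t/(2\Lambda)$.

*Case $k=d$.* We have $|u|\ge t/2$ on the ball of radius $r$ about $x$.

*Case (a) with $d\ge2$.* Write $u(z)=\sum_{i=1}^m\psi_i(w_i\cdot z)$, with $m=2H_1$ and unit vectors $w_i$. Let the $V_i$ be independent and uniform on the discs $D_i=\{v\perp w_i:\|v\|_2\le\rho\}$.

The difference operators along the $V_i$ commute, and the $i$-th one annihilates the $i$-th summand. Hence
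$$\sum_{J\subset\{1,\dots,m\}}(-1)^{|J|}\,u\Big(x+\sum_{i\in J}V_i\Big)=0.$$
The term $J=\emptyset$ has modulus at least $t$. By a union bound, some nonempty $J$ satisfies $|u(x+\sum_{i\in J}V_i)|\ge2^{-m}t$ with probability at least $2^{-m}$.

Pick $i\in J$ and use Fubini's theorem to fix the other $V_j$. This gives a translate of $D_i$, within distance $m\rho$ of $x$, on a fraction at least $2^{-m}$ of which $|u|\ge2^{-m}t$. Thicken that subset by $2^{-m}r$ in the direction $w_i$. The resulting set lies in $\Omega$, has volume at least $cr$, and satisfies $|u|\ge2^{-m-1}t$.

*Case (c).* Since $f_0$ is constant, $u$ is itself a network of width $H$. Let $F$ be an $H$-dimensional subspace containing the rows of $W^{(1)}$. Then $u$ is invariant under translations in $F^\perp$. Its restriction to $x+F$ is a network whose hidden matrices are all $H\times H$.

Approximate these matrices by invertible ones, the output vector by a nonzero one, and the ReLU by $s\mapsto\max(s,\eta s)$ with $\eta\downarrow0$. Each approximant is a homeomorphism followed by a nonconstant affine function. It is therefore an open map, and its modulus on a closed ball is maximal on the boundary. This property passes to locally uniform limits. So every sphere about $x$ in $x+F$ contains a point where $|u|\ge t$.

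Take such points at radii $2jr$ for integers $0\le j\le\rho/(2r)$. The open balls of radius $r$ about them in $x+F$ are disjoint, and $|u|\ge t/2$ on each. Their products with the ball of radius $\rho$ in $F^\perp$ lie in $\Omega$ and have total volume at least $cr^{H-1}$. ∎

## Appendix B. Weibull-tail properties of posteriors

**Lemma 2.1 (Cost and posterior mass).**

*Proof.* For each index set $J$ that $\mathcal P$ cuts out of the design, consider the vectors $(\mathbf 1_{i\in J}(a\cdot X_i+b))_{i\le n}$. They form a space of dimension at most $d+1$. By a chi-square tail bound and a union bound, with probability at least $1-1/n$, the projections of $\xi$ on all these spaces have squared norm at most $C\log n$.

Summing over the affine pieces of $u_\theta$ and applying Cauchy–Schwarz gives
$$\Big|\sum_i\xi_iu_\theta(X_i)\Big|\le C\sqrt{S(\theta)\log n}\qquad\text{for all }\theta.\tag{4}$$

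Write $\Pi_n(d\theta)=Z^{-1}e^{\mathcal L(\theta)}\pi(d\theta)$, where $\mathcal L=-\lambda S+2\lambda\sum_i\xi_iu(X_i)$. By (4), $|\mathcal L+\lambda S|\le\lambda S/2+C\log n$. With (2), the Lebesgue density $\nu$ of $e^{\mathcal L}\pi$ therefore satisfies
$$n^{-C}e^{-CI}\le\nu\le n^Ce^{-cI}.$$
Since $e^{-cE/2}$ is integrable, $\int_{I\ge s}\nu\le n^Ce^{-cs/2}$. In particular $Z\le n^C$.

Next take the cube of side $c/(n\Lambda_\theta)$ centered at $\theta$. By Lemma A.1, pre-activations move by at most $1/n$ on it, so $I\le C(1+I(\theta))$ there. Its volume is at least $n^{-C}e^{-CE(\theta)}$. Its $\nu$-mass is thus at least $n^{-C}e^{-CI(\theta)}$. Taking $\theta=\theta_0$ gives $Z\ge n^{-C}$, and both claims follow. ∎

**Lemma 2.2 (Cost of a spike).**

*Proof.* Compute $f_0$ on the non-spare units, and set to zero the weights between spare and non-spare hidden units. Let $v=z-x$. For $L\ge3$, use
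$$\Big(r-\sum_{j\le k}|v_j|\Big)_+=\Big(\big(r-\textstyle\sum_{j\le k}v_j\big)_+-2\sum_{j\le k}(-v_j)_+\Big)_+.$$
If $\sum_{j\le k}v_j\le r$, this follows from $|v_j|=v_j+2(-v_j)_+$. Otherwise both sides vanish.

The right side takes $k+1$ units in layer one and one unit in layer two. One unit in each later layer passes it on. For $L=2$, use instead
$$(r-|v_1|)_+=(v_1+r)_+-2(v_1)_++(v_1-r)_+.$$

All these parameters are bounded, and only the first layer has nonzero biases. Multiply those of layer $\ell$ by $(t/r)^{\beta/\beta_\ell}$, and put the sign on the last layer. By (1) the spike is multiplied by $\pm t/r$. Each layer contributes at most $C(1+(t/r)^\beta)$ to $E$. ∎

In the next three proofs, it suffices to bound $-\log\Pi_n$ from above for $t\ge1/n$. Indeed, this quantity is nondecreasing in $t$, and each claimed bound is $O(\log n)$ at $t=1/n$. For $t\ge1/n$, we apply Lemma 2.1(ii) to a network that reaches the level $2t$.

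**Proposition 3.1 (Hidden units).**

*Proof.* By Lemma A.1, $|g_j^{(\ell)}(x)|\ge t$ forces $I\ge ct^{\beta^{(\ell)}}-1$. Lemma 2.1(i) gives the lower bound.

For the upper bound, represent $f_0$ so that the given unit is spare. Join it to the first layer by a chain of spare units, disconnected from the output. Put $a_m=(2t)^{\beta^{(\ell)}/\beta_m}$. Give the first unit zero weights and bias $a_1$, and use the weights $a_2,\dots,a_\ell$ along the chain, with the required sign on $a_\ell$. Then $g_j^{(\ell)}=\pm2t$, $S=0$ and $E\le C(1+t^{\beta^{(\ell)}})$. ∎

**Theorem 3.1 (Any design).**

*Proof.* Suppose $|u_\theta(x)|\ge t$, and let $r=t/(2\Lambda_\theta)\le1$. Then $|u_\theta|\ge t/2$ within distance $r$ of $x$, so $S\ge t^2N_x(r)/4$. Also $(t/r)^\beta\le C(1+E)$. Hence $R_x(t)\le C(1+I)$, and Lemma 2.1(i) gives the lower bound.

The spike of Lemma 2.2 with $k=d$, height $2t$ and radius $r$ has
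$$I\le C\big(1+(t/r)^\beta+t^2N_x(r)\big).$$
Taking the infimum over $r$ gives the upper bound.

For an arbitrary fixed data set, (4) holds with $\|\xi\|_2^2$ in place of $\log n$. Both bounds therefore hold with a finite additive constant that depends on the data. At a design point, $t^\beta+t^2\le R_x(t)\le t^\beta+nt^2$. Elsewhere, $t^\beta\le R_x(t)\le(t/\delta)^\beta$, with $\delta$ as in Table 1. This proves the last claim. ∎

**Theorem 3.2 (Interpolated tail parameter).**

*Proof.* Work on the events of Lemmas 2.1 and A.2.

*(i) Lower bound.* Suppose $|u_\theta(x)|\ge t$, and let $r=t/\Lambda_\theta$. Lemmas A.2 and A.3 give $S\ge cnt^2r^k-Ct^2\log n$. Also $E\ge c(t/r)^\beta-1$. Finally,
$$(t/r)^\beta+nt^2r^k\ge\big((t/r)^\beta\big)^{\frac k{\beta+k}}\big(nt^2r^k\big)^{\frac\beta{\beta+k}}=\Phi_n(t).$$
So $I\ge c\Phi_n(t)-C(1+t^2)\log n$, and Lemma 2.1(i) applies.

*(ii) Upper bound.* Condition $\mathrm{SU}(k)$ holds in all three cases. The spike of height $2t$ vanishes outside $\{z:|z_j-x_j|<r\text{ for }j\le k\}$, which belongs to $\mathcal P$. By Lemma A.2,
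$$I\le C\big(1+(t/r)^\beta+nt^2r^k+t^2\log n\big).$$
Let $r_*$ solve $(t/r)^\beta=nt^2r^k$. If $r_*\le1$, take $r=r_*$, where both terms equal $\Phi_n(t)$. Otherwise $nt^2<t^\beta\le1+t^2$, and we take $r=1$. ∎

## Appendix C. Power-law properties

Throughout, the assumptions are those of Theorem 3.3. Let $U$ be an open ball about $x$ whose double lies in $\Omega$.

For a pattern $\omega\in\{-1,1\}^M$, replace the activation of unit $i$ by the identity if $\omega_i=1$ and by zero otherwise. The hidden pre-activations become affine functions $a_{\omega,i}\cdot z+c_{\omega,i}$, and the output becomes $a_\omega\cdot z+c_\omega$.

These coefficients are sums over paths. They are thus integer polynomials in $\theta$ that are *multi-affine*, meaning of degree at most one in each parameter. The slopes involve only the weights.

The cell
$$U_\omega=\{z\in U:\omega_i(a_{\omega,i}\cdot z+c_{\omega,i})>0\text{ for all }i\}$$
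is open and convex, and $f_\theta(z)=a_\omega\cdot z+c_\omega$ on it. For almost every $\theta$, no $c_{\omega,i}$ vanishes, and the cells then cover $U$ up to a null set.

Define the *gap* $\gamma(\theta)$ as the smallest nonzero number among the oscillations of $f_\theta$ on nonempty cells and the differences $|c_\omega-c_{\omega'}|$. Set $\gamma=\infty$ if there is none. The gap does not depend on the output bias $b^{(L)}$.

**Lemma C.1 (Small gaps are rare).** For $B\ge2$ and $1/2\le\alpha<1$, integration over all parameters except $b^{(L)}$ gives
$$\int_{[-B,B]^{D-1}}\gamma^{-\alpha}\le\Big(\frac B{1-\alpha}\Big)^C.$$

*Proof.* For $a\ne0$,
$$\int_{-B}^B|aw+b|^{-\alpha}\,dw\le\frac{2B}{1-\alpha}|a|^{-\alpha}.$$
Let $Q$ be a nonzero multi-affine integer polynomial in $m$ variables. Integrating one variable at a time ends at a nonzero integer, so
$$\int_{[-B,B]^m}|Q|^{-\alpha}\le\Big(\frac{2B}{1-\alpha}\Big)^m.\tag{5}$$
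This handles every $c_\omega-c_{\omega'}$ that is not identically zero.

For the oscillations, fix $\omega$ with $a_\omega\not\equiv0$. Let $Q$ be a coordinate of $a_\omega$ that is not identically zero. Define the margin
$$\mu=\sup_{z\in U}\min_i\omega_i(a_{\omega,i}\cdot z+c_{\omega,i}).$$
On the box, all slopes and intercepts, and $|\mu|$, are at most $\Gamma=CB^L$.

If $U_\omega$ is nonempty, then $\mu>0$. Choose a point where the minimum exceeds $\mu/2$. All points of $U$ within distance $\mu/(2\Gamma)$ of it belong to $U_\omega$. So $U_\omega$ contains a ball of radius $c\mu/\Gamma$, and the oscillation on it is at least $c|Q|\mu/\Gamma$.

Fix the weights. The map from the hidden biases to $e_i=\omega_ic_{\omega,i}$ is linear and triangular with determinant $\pm1$, and it takes values in $[-\Gamma,\Gamma]^M$. Adding the same number to every $e_i$ adds that number to $\mu$. In the coordinates $(e_1,e_2-e_1,\dots,e_M-e_1)$, the margin is therefore $e_1$ plus a function of the other coordinates.

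It follows that the integral of $|\mu|^{-\alpha}$ over the hidden biases is at most $(4\Gamma)^M/(1-\alpha)$. Integrate $|Q|^{-\alpha}$ over the weights using (5), and sum over the finitely many terms defining $\gamma$. ∎

**Lemma C.2 (Prior upper bound).** Let $B\ge2$, $1/2\le\alpha<1$, $\varepsilon>0$ and $t\ge C\varepsilon$. The set
$$A=\{\theta:\|\theta\|_\infty\le B,\ \|u\|_{L^2(\Omega)}\le\varepsilon,\ |u(x)|\ge t\}$$
satisfies $\pi(A)\le\varepsilon^3\,t^{\alpha-2}\,(B/(1-\alpha))^C$.

*Proof.* *(i) A volume bound.* Suppose $\|u\|_{L^2(U)}\le\varepsilon$ and the cells cover $U$ up to a null set. For a nonempty cell, let $s_\omega=\sup_{U_\omega}|u|$, attained at a point $z_*$ of its closure. Since $u$ is affine on the cell, $|u|\ge s_\omega/2$ on $z_*+(U_\omega-z_*)/4$. Hence
$$s_\omega^2\,\mathrm{vol}(U_\omega)\le4^{d+1}\varepsilon^2.$$
In particular, a cell $U_{\omega_0}$ of largest volume has $s_{\omega_0}\le t/2$, provided the constant in $t\ge C\varepsilon$ is large enough.

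Consider a cell with $s_\omega\ge t$. If $u$ is nonconstant on $U_\omega$ or on $U_{\omega_0}$, that oscillation lies in $(0,2s_\omega]$. If $u$ is constant on both, then $0<|c_\omega-c_{\omega_0}|\le2s_\omega$. Either way $s_\omega\ge\gamma/2$, so $s_\omega^2\ge t^{2-\alpha}(\gamma/2)^\alpha$. Summing over these cells gives
$$\mathrm{vol}\{z\in U:|u(z)|\ge t\}\le C\varepsilon^2t^{\alpha-2}\gamma^{-\alpha}.\tag{6}$$

*(ii) Averaging over translations.* For $z\in U$, the map $b^{(1)}\mapsto b^{(1)}-W^{(1)}(z-x)$ preserves Lebesgue measure on $\mathbb R^D$. Because $f_0$ is constant, it translates $u$ by $z-x$. It therefore sends $A$ into $A'\cap\{|u(z)|\ge t\}$, where
$$A'=\{\|\theta\|_\infty\le(d+1)B,\ \|u\|_{L^2(U)}\le\varepsilon\}.$$
Integrating over $z\in U$ and using (6),
$$\mathrm{Leb}(A)\,\mathrm{vol}(U)\le C\varepsilon^2t^{\alpha-2}\int_{A'}\gamma^{-\alpha}\,d\theta.$$
Given the other parameters, $A'$ confines $b^{(L)}$ to an interval of length $C\varepsilon$. Lemma C.1 and the boundedness of the prior density finish the proof. ∎

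Set $t_-=(\log n)^K/\sqrt n$, with $K>0$, and $t_+=n^{-1/(d+2)}$.

**Lemma C.3 (Prior lower bound).** For large $n$ and $t_-\le t\le t_+$, there is a set $A_t$ with $\pi(A_t)\ge cn^{-3/2}/t$ on which
$$\pm u(x)\ge t,\qquad\sup_\Omega|u|\le C,\qquad\|u\|_{L^2(\Omega)}^2\le C/n.$$

*Proof.* Put $r=(nt^2)^{-1/d}$, so that $t\le r=o(1)$. Use $d+1$ units of layer one, numbered $0,\dots,d$, and one unit of each later hidden layer. Let every parameter attached to an unused unit range over $[-1,0]$. All inputs to a layer are nonnegative on $\Omega$, so the unused units vanish there.

Fix a small $\eta>0$. In layer one, let $w_0$ be within $\eta$ of $-(1,\dots,1)$ and let $b_0\in[d+1,d+2]$. Unit $0$ is then active on all of $\Omega$.

For $j\ge1$, let $w_j$ be within $\eta$ of minus the $j$-th basis vector, and set $b_j=-w_j\cdot y$, where $\|y-x\|_1\le r$. As $y$ varies, $(b_1,\dots,b_d)$ fills a set of volume at least $cr^d$.

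In layer two, let the weight $a_0$ be within $\eta$ of $1$, and let $a_1,\dots,a_d$ be within $\eta$ of $-2$. On $\Omega$, the pre-activation $g$ of the used unit satisfies
$$g(z)-g(y)=a_0\,w_0\cdot(z-y)+\sum_{j\ge1}a_j\big(w_j\cdot(z-y)\big)_+.$$
At $\eta=0$ this equals $-\|z-y\|_1$. For small $\eta$ it lies between $-2\|z-y\|_1$ and $-\|z-y\|_1/2$.

Choose the bias so that $g(y)\in[3r,4r]$, which allows an interval of length $r$. Then $h=g_+$ satisfies $h(x)\ge r$. On $\Omega$ it is at most $4r$, and it vanishes when $\|z-y\|_1\ge8r$.

Pass $h$ through the remaining hidden layers with weights in $[1,2]$ and biases in $[0,1]$. Take the output weight in $\pm[t/r,2t/r]$. Then $\pm u=v+\kappa h$ on $\Omega$, where $t/r\le\kappa\le2^Lt/r$ and $v$ is constant. Choose the output bias so that $v\in[0,n^{-1/2}]$.

The three required bounds follow, using $t^2r^d=1/n$. All parameters are bounded, so (2) and Fubini's theorem give
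$$\pi(A_t)\ge c\,r^d\cdot r\cdot\frac tr\cdot n^{-1/2}=c\,n^{-3/2}/t.\qquad∎$$

**Theorem 3.3 (Power law).**

*Proof.* *(i) Localization.* Work on the events of Lemmas 2.1 and A.2. For a large constant $C_1$, the set $\{I\le C_1\log n\}$ has posterior mass at least $1-n^{-2}$. On it, $\|\theta\|_\infty$ and $\Lambda_\theta$ are bounded by powers of $\log n$. Lemma A.2 also gives
$$S=\int_0^{\Lambda_\theta^2}\#\{i:u(X_i)^2\ge s\}\,ds\ge cn\|u\|_{L^2(\Omega)}^2-C\Lambda_\theta^2\log n.$$
Hence $\{I\le C_1\log n\}$ lies in the deterministic set
$$G=\{\|\theta\|_\infty\le B,\ \|u\|_{L^2(\Omega)}\le\varepsilon\},\qquad B=(\log n)^C,\quad\varepsilon=(\log n)^C/\sqrt n.$$
Choose $K$ so that $t_-/\varepsilon\to\infty$.

Since $\lambda=1/(2\sigma^2)$, we have $\mathbb Ee^{\mathcal L(\theta)}=1$. By Markov's inequality, each deterministic set $A$ satisfies
$$\int_Ae^{\mathcal L}\,d\pi\le(\log n)^2\,\pi(A)\tag{7}$$
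with probability at least $1-(\log n)^{-2}$.

*(ii) Normalizing constant.* On $G$, the output bias is confined to an interval of length $2\varepsilon$, so $\pi(G)\le C\varepsilon$. As $Z\le2\int_Ge^{\mathcal L}d\pi$, (7) gives $Z\lessapprox n^{-1/2}$.

Conversely, let all parameters of the last hidden layer lie in $[-1,0]$, so that $u=b^{(L)}-f_0$. Let this constant have the sign of $\sum_i\xi_i$ and modulus in $[n^{-1/2}/2,n^{-1/2}]$. This defines a set $G_0$ of prior mass at least $cn^{-1/2}$ on which $\mathcal L\ge-\lambda$. Thus $Z\approx n^{-1/2}$.

*(iii) Upper bound.* Apply Lemma C.2 with $\alpha=1-1/\log n$. Since $t^{\alpha-1}\le e$ for $t\ge1/n$,
$$\pi(G\cap\{|u(x)|\ge t\})\lessapprox n^{-3/2}/t\qquad(t_-/2\le t\le1).$$
Apply (7) at the $O(\log n)$ points $2^jt_+$, $j\in\mathbb Z$, in this range. Divide by $Z$ and use monotonicity in $t$. With probability tending to one,
$$\Pi_n(|u(x)|\ge t)\lessapprox\frac1{nt}\qquad\text{for all }t_-\le t\le1.\tag{8}$$

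*(iv) Lower bound.* For $\theta\in A_t$, the bounds of Lemma C.3 give
$$\mathbb Ee^{-\mathcal L(\theta)}=\big(\mathbb Ee^{2\lambda u(X_1)^2}\big)^n\le(1+C/n)^n\le C.$$
By Markov's inequality, $\int_{A_t}e^{-\mathcal L}d\pi\le C(\log n)^2\pi(A_t)$ with probability at least $1-(\log n)^{-2}$. Cauchy–Schwarz then yields
$$\int_{A_t}e^{\mathcal L}\,d\pi\ge\frac{\pi(A_t)^2}{\int_{A_t}e^{-\mathcal L}\,d\pi}\ge\frac{c\,n^{-3/2}}{t\,(\log n)^2}.$$
Take a union bound over the grid points in $[t_-,t_+]$, divide by $Z$, and use monotonicity. ∎

**Corollary 3.1 (Moments).**

*Proof.* For the lower bound, the set $G_0$ has posterior mass $\approx1$ and contributes $\approx n^{-q/2}$. By Theorem 3.3, the event $\{|u(x)|\ge t_+\}$ contributes at least $t_+^{q-1}/n=n^{-(q+d+1)/(d+2)}$, up to logarithms.

For the upper bound, $|u(x)|\le C(1+I)^{1/\beta}$. By Lemma 2.1(i), the set $\{I>C_q\log n\}$ therefore contributes at most $n^{-q}$ if $C_q$ is large.

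On its complement, step (i) above gives $\Lambda_\theta\lessapprox1$ and $\|u\|_{L^2(\Omega)}^2\lessapprox1/n$. The ball argument in Lemma A.3 gives
$$|u(x)|^{d+2}\le C\Lambda_\theta^d\,\|u\|_{L^2(\Omega)}^2.$$
So $|u(x)|\le t^*$ there, for some $t^*\approx t_+$. By (8), the remaining contribution is
$$\lessapprox t_-^q+\frac1n\int_{t_-}^{t^*}t^{q-2}\,dt\lessapprox n^{-q/2}+\frac{t_+^{q-1}}n.\qquad∎$$

## References

- J. Berner, P. Grohs and F. Voigtlaender (2023). Learning ReLU networks to high uniform accuracy is intractable. *ICLR*.
- S. Boucheron, O. Bousquet and G. Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9.
- I. Castillo and P. Egels (2024). Posterior and variational inference for deep neural networks with heavy-tailed weights. arXiv:2406.03369.
- Y. Ding, R. Li, J. Liu and L. Xue (2026). Mitigating the curse of dimensionality in uniform convergence of deep neural networks via smooth activations. arXiv:2606.05599.
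- V. Fortuin et al. (2022). Bayesian neural network priors revisited. *ICLR*.
- A. Ganesh and N. O'Connell (1999). An inverse of Sanov's theorem. *Statistics & Probability Letters* 42.
- B. Hanin and M. Sellke (2017). Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.
- B. Hanin and A. Zlokapa (2023). Bayesian interpolation with deep linear networks. *PNAS* 120.
- M. Hoffmann, J. Rousseau and J. Schmidt-Hieber (2015). On adaptive posterior concentration rates. *Annals of Statistics* 43.
- J. Johnson (2019). Deep, skinny neural networks are not universal approximators. *ICLR*.
- H. D. Nguyen, J. Westerhout and J. Arbel (2026). Sieve-free ReLU Bayesian priors with near-minimax posterior contraction. arXiv:2610.23308.
- L. Noci et al. (2021). Precise characterization of the prior predictive distribution of deep ReLU networks. *NeurIPS*.
- G. Ongie, R. Willett, D. Soudry and N. Srebro (2020). A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*.
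- K. Papagiannouli, D. Trevisan and G. P. Zito (2026). Beyond NNGP: large deviations and feature learning in Bayesian neural networks. arXiv:2602.22925.
- A. Pinkus (2015). *Ridge Functions*. Cambridge University Press.
- C. J. Stone (1980). Optimal rates of convergence for nonparametric estimators. *Annals of Statistics* 8.
- M. Vladimirova, J. Arbel and S. Girard (2021). Bayesian neural network unit priors and generalized Weibull-tail property. *ACML*; arXiv:2110.02885.
- M. Vladimirova, J. Verbeek, P. Mesejo and J. Arbel (2019). Understanding priors in Bayesian neural networks at the unit level. *ICML*.
- C. Wang and Y. Yang (2026). PAC-Bayes bounds for Gibbs posteriors via singular learning theory. arXiv:2604.17219.
- S. Watanabe (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.
- F. Wenzel et al. (2020). How good is the Bayes posterior in deep neural networks really? *ICML*.
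- J. Zavatone-Veth and C. Pehlevan (2021). Exact marginal prior distributions of finite Bayesian neural networks. *NeurIPS*.
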